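\documentclass{amsart}
\usepackage{amsmath,amssymb,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{ass}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\re}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Di}{\mathbb{D}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\st}{\mathit{s.t.}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Diff}{Diff}
\DeclareMathOperator{\Emb}{Emb}
\DeclareMathOperator{\Gr}{Gr}

\begin{document}

\title[Exact KKT relaxations by rescaling]{Exact KKT relaxations of generalized
semi-infinite programs by rescaling the robust constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider polynomial generalized semi-infinite programs whose parameter sets
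are polytopes in $\re^p$. Multiplying the robust constraint by a positive weight
does not change the program, but it changes the Karush-Kuhn-Tucker (KKT)
relaxation. We ask when some weight makes this relaxation exact, and we answer
the question under a nondegeneracy assumption on active parameters. For $p\le2$,
a feasible program with a connected decision set has an exact polynomial weight
if and only if zero is not a KKT value at any infeasible decision. For $p=3$, we
give a necessary and sufficient condition on each decision separately, and
knotting appears as a further obstruction. For $p\ge4$, no condition on separate
decisions can be necessary and sufficient. For $p\ge6$, the question is
undecidable.
\end{abstract}

\maketitle

\section{Introduction}

Consider the generalized semi-infinite program (GSIP)
\begin{equation}\label{eq:gsip}
\left\{\begin{array}{cl}
\min\limits_{x\in X} & f(x)\\
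\st & g(x,u)\ge0\quad\forall u\in U(x)\coloneqq\{u\in\re^p\mid Au\ge b(x)\},
\end{array}\right.
\end{equation}
where $X\subseteq\re^n$, the matrix $A$ has rows $a_1^T,\ldots,a_m^T$, and
$f,g,b$ are polynomial. We assume that each $U(x)$ is a nonempty polytope.
A decision $x\in X$ is then feasible precisely when
\[
v(x)\coloneqq\min\{g(x,u)\mid u\in U(x)\}
\]
is nonnegative.

\subsection{KKT Relaxations}
For a smooth function $h$, let $\mc K_h(x)$ be the set of KKT points for
minimizing $h(x,\cdot)$ over $U(x)$. The KKT relaxation of \eqref{eq:gsip}
accepts $x$ whenever some $u\in\mc K_g(x)$ has $g(x,u)\ge0$. Hu, Nie and Zhong
\cite{HNZ} split this relaxation into finitely many polynomial programs in
$(x,u)$ by means of partial Lagrange multiplier expressions. The relaxation is
exact when $g$ is convex in $u$; see \cite{Stein}, \cite{HuNie} and
\cite[Proposition~4.4]{HNZ}. More generally, it is exact when all KKT points are
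global minimizers, a property known as KT-invexity \cite{Martin}. In other
cases, a single KKT point with a nonnegative value can make it accept an
infeasible decision. The algorithm of \cite{HNZ} removes such decisions with an
inner loop of cuts. This loop needs polynomial selections of $U$, called
feasible extensions, and its convergence guarantee is asymptotic.

\subsection{Rescaling the Robust Constraint}
A \emph{weight} is a smooth function $w(x,u)$ that is positive whenever $x\in X$
and $u\in U(x)$. Replacing $g$ by $wg$ leaves \eqref{eq:gsip} unchanged, while
its KKT relaxation becomes
\begin{equation}\label{eq:rel}
\left\{\begin{array}{cl}
\min\limits_{(x,u)} & f(x)\\
\st & g(x,u)\ge0,\quad x\in X,\quad u\in\mc K_{wg}(x).
\end{array}\right.
\end{equation}
Every feasible decision is accepted by \eqref{eq:rel}. We call $w$ \emph{exact}
if no infeasible decision is accepted. Our question is the following.
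\begin{center}
\emph{Which GSIPs have an exact polynomial weight?}
\end{center}
Rescaling adds no variables and no branches. With an exact polynomial weight,
the algorithm of \cite{HNZ} needs no cuts and no feasible extensions, whatever
the objective $f$ is.

To describe the answer, let $V(x)$, $\Sigma(x)$ and $W(x)$ be the subsets of
$U(x)$ on which $g(x,\cdot)\le0$, $=0$ and $\ge0$, respectively. They do not
depend on the weight. A superscript $\circ$ denotes intersection with
$\inte U(x)$. For an infeasible $x\in X$, consider two conditions.
\begin{itemize}
\item[(K)] The set $\Sigma(x)$ contains no point of $\mc K_g(x)$.
\item[(H)] The inclusion $\Sigma^\circ(x)\hookrightarrow W^\circ(x)$ is a
homotopy equivalence. (Both sets may be empty.)
\end{itemize}
Condition (K) is clearly necessary, because $\nabla_u(wg)=w\nabla_ug$ on
$\Sigma(x)$. Under Assumption~\ref{ass} below, we prove these results.
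\begin{itemize}
\item For $p\le3$, an exact polynomial weight exists if and only if (K) and (H)
hold at every infeasible decision (Theorem~\ref{thm:main}).

\item Condition (K) alone suffices if $p\le2$, $X$ is connected and
\eqref{eq:gsip} is feasible (Theorem~\ref{thm:plane}). This fails for $p=3$
(Example~\ref{ex:knot}). For every $p$, it suffices if the sets $V(x)$ are
convex (Theorem~\ref{thm:star}).

\item For every $p\ge4$, some GSIP has an exact weight near each decision but no
exact weight on $X$ (Theorem~\ref{thm:four}). For every $p\ge6$, the existence
of an exact weight is undecidable (Theorem~\ref{thm:six}).
\end{itemize}

Positive polynomial factors have been used before to create convexity. Helton
and Nie \cite{HeltonNie} apply them to the defining polynomials of a convex set,
and Kurdyka and Spodzieja \cite{KS} apply them to positive polynomials. No
weight makes $g$ convex in $u$ when $V(x)$ is nonconvex, so a different method
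is needed here. That sublevel sets change their homotopy type only at KKT values
is classical \cite{JJT}. The closest work in method is that of Kvalheim
\cite{Kv}. Using theorems of Smale and Hatcher, he proves that the space of
proper smooth Lyapunov functions on $\re^p$ is weakly contractible for $p\le3$,
and he relates that space to the space of embedded discs.
Proposition~\ref{prop:contract} is a counterpart for KKT points on a polytope,
where the zero set may meet the faces in a degenerate way. The link between
functions without critical points and concordances is due to Cerf \cite{Cerf}.
To our knowledge, the exactness of \eqref{eq:rel} has not been studied before.

Section~\ref{sec:pre} states the assumption and the results quoted from
topology. Section~\ref{sec:local} develops the basic properties of weights.
Section~\ref{sec:exist} proves the existence theorems, and
Section~\ref{sec:high} treats $p\ge4$. Examples and conclusions follow in
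Sections~\ref{sec:ex} and~\ref{sec:con}.

\section{Preliminaries}\label{sec:pre}

Smooth means $C^\infty$. Gradients and Hessians are taken with respect to $u$.
For a vector field $\xi$ and a function $h$, we write $\xi h=\xi^T\nabla h$. The
closed unit disc and the unit sphere in $\re^k$ are $\Di^k$ and $\Sp^{k-1}$. A
space is \emph{weakly contractible} if it is nonempty and, for all $k\ge0$,
every continuous map from $\Sp^k$ into it extends to $\Di^{k+1}$. For
semialgebraic geometry, we refer to \cite{BCR}.

\subsection{KKT Points over Polytopes}
The following assumption is in force throughout.

\begin{ass}\label{ass}
(a) The set $X$ is compact and semialgebraic. For each $x\in X$, the set $U(x)$
is bounded and contains a point with $Au>b(x)$.

(b) If $x\in X$ and $v(x)=0$, then $g(x,\cdot)$ has a unique minimizer $u_0$ on
$U(x)$. Moreover, for every Lagrange multiplier vector $\lambda$ at $u_0$,
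\[
d^T\nabla^2g(x,u_0)\,d>0\quad\text{for all $d\ne0$ with
$\lambda_ja_j^Td=0$ $(j=1,\ldots,m)$}.
\]
\end{ass}

The inequality in (b) is the usual strong second order sufficient condition. It
is imposed only where $v(x)=0$.

By (a), $U$ and $v$ are continuous, and all sets $U(x)$ lie in the interior of
one closed ball $Q$. A point $u\in U(x)$ is a KKT point of $h$ if and only if
\begin{equation}\label{eq:vi}
\nabla h(u)^T(u'-u)\ge0\quad\forall u'\in U(x).
\end{equation}
By Carath\'eodory's theorem, a multiplier vector can be supported on linearly
independent rows of $A$. Its norm is then at most a constant times
$\|\nabla h(u)\|$. Hence limits of KKT points are KKT points when $x$ converges
and $h$ converges in $C^1$.

\subsection{Results from Topology}
Let $L$ be a compact smooth manifold. Take a smooth $\rho\ge0$ on $L$ that
vanishes exactly on $\partial L$, with $d\rho\ne0$ there. The \emph{pinched
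product} over $L$ is $\{(y,t)\in L\times\re\mid 0\le t\le\rho(y)\}$.

\begin{fact}\label{f:prod}
Let $p\le3$, and let $M\subseteq\re^p$ be a compact $p$-manifold with corners.
Suppose $\partial M$ is the union of two smooth hypersurfaces $L,L'$ that meet
transversally in their common, possibly empty, boundary. If $L\hookrightarrow M$
is a homotopy equivalence, then $M$ is diffeomorphic to the pinched product over
$L$, with $L$ corresponding to $t=0$.
\end{fact}

For $p\le2$, this follows from the classification of curves and surfaces. For
$p=3$, we may assume that $M$ is connected. Duality gives $H_*(M,L')=0$. If $L$
is a disc or a sphere, then so is $L'$, and Alexander's theorem applies.
Otherwise $\partial M$ has no spherical component, and the statement is the
product theorem \cite[Theorem~10.2]{Hempel} together with the uniqueness of
smooth structures in dimension three.

The \emph{concordance group} $\mc C(L)$ consists of the diffeomorphisms of
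$L\times[0,1]$ that fix $(L\times\{0\})\cup(\partial L\times[0,1])$ pointwise,
with the $C^\infty$ topology. As usual, we require that they extend smoothly by
the identity across this set, and by a map $(y,t)\mapsto(\psi(y),t)$ across
$t=1$. This does not change the homotopy groups.

\begin{fact}\label{f:conc}
Let $L$ be a compact orientable manifold of dimension at most two whose
components without boundary are points or spheres. Then $\mc C(L)$ is weakly
contractible.
\end{fact}

This is elementary for points. It is due to Smale \cite{Smale} for curves and to
Hatcher \cite{H83} for $\Sp^2$. For surfaces with boundary, see
\cite[proof of Theorem~1, Step~5]{H99}.

Let $\Gr_p=\Emb(\Di^p,\re^p)/\Diff(\Di^p)$ be the space of smooth closed
$p$-discs in $\re^p$.

\begin{fact}\label{f:gr}
If $p\ge4$ and $k=\max\{2,2p-8\}$, then $\pi_k(\Gr_p)\ne0$.
\end{fact}

Indeed, the quotient map is a fibration (see \cite[Section~2.2]{Kv}), and
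\[
\Emb(\Di^p,\re^p)\simeq O(p),\qquad
\Diff(\Di^p)\simeq O(p)\times\mc C(\Di^{p-1}).
\]
So $\pi_k(\Gr_p)\cong\pi_{k-1}(\mc C(\Di^{p-1}))$. For $p\ge5$, this group is
nonzero by \cite[Corollary~1.6]{BW}, applied to graphs with four vertices. For
$p=4$, it equals $\pi_1\Diff(\Di^4\ \mathrm{rel}\ \partial)$ by \cite{H83}, which
is nonzero by Watanabe's theorem \cite{Wat}, \cite[Theorem~1.1]{BW}.

\begin{fact}\label{f:sel}
Let $(Y,Y_0)$ be a finite simplicial pair, $\mc F$ a normed space, and
$\mc O\subseteq Y\times\mc F$ an open set whose fibers over $Y$ are weakly
contractible. Then every continuous section of $\mc O$ over $Y_0$ extends to $Y$.
\end{fact}

The projection $\mc O\to Y$ is a Serre microfibration because $\mc O$ is open.
It is a Serre fibration by \cite[Lemma~2.2]{Weiss}, so sections extend one
simplex at a time.

The last fact is Novikov's theorem in the form given by Nabutovsky
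\cite[Appendix]{Nab}.

\begin{fact}\label{f:nov}
Let $p\ge6$. No algorithm decides, for $G\in\mathbb Q[u_1,\ldots,u_p]$ with a
nonempty compact real zero set on which $\nabla G\neq0$, whether this set is
diffeomorphic to $\Sp^{p-1}$.
\end{fact}

\section{Basic Properties of Weights}\label{sec:local}

Let $\mc F$ be the space of smooth functions on $Q$ with the $C^2$ norm. For
$x\in X$, let $\mc E(x)$ consist of the $w\in\mc F$ that are positive on $U(x)$
and satisfy
\[
\begin{array}{ll}
\mc K_{wg}(x)\cap W(x)=\emptyset & \text{if } v(x)<0,\\[2pt]
\mc K_{wg}(x)\text{ is a single point} & \text{if } v(x)=0.
\end{array}
\]
Only positivity is required if $v(x)>0$. A weight $w$ is exact if and only if
$w(x,\cdot)\in\mc E(x)$ for every infeasible $x$. A \emph{section} over
$Y\subseteq X$ is a continuous map $\sigma:Y\to\mc F$ with
$\sigma(x)\in\mc E(x)$ for all $x\in Y$.

\subsection{Stability of Weights}
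We begin with a form of the standard stability argument for KKT points
\cite{Kojima}.

\begin{lemma}\label{lem:mono}
Suppose $v(x)=0$, with minimizer $u_0$. Let $(x_k,w_k)\to(x,w)$ in
$X\times\mc F$ with $w(u_0)>0$, and put $h_k=w_k\,g(x_k,\cdot)$. Let
$u_k\ne u_k'$ be points of $U(x_k)$ that both tend to $u_0$, where $u_k$ is a
KKT point of $h_k$. Then $\nabla h_k(u_k')^T(u_k'-u_k)>0$ for all large $k$.
\end{lemma}

\begin{proof}
Suppose not. Write $u_k'-u_k=t_kd_k$ with $t_k>0$ and $\|d_k\|=1$, and take
bounded multiplier vectors $\lambda^k$ at $u_k$. Put $h=w\,g(x,\cdot)$. Along a
subsequence, $d_k\to d$, $\lambda^k\to\lambda$ and
\[
0\ge\nabla h_k(u_k')^Td_k
=\sum_j\lambda_j^ka_j^Td_k+t_k\big(d^T\nabla^2h(u_0)d+o(1)\big).
\]
Each term $\lambda_j^ka_j^Td_k$ is nonnegative by complementarity. Hence
$\lambda_ja_j^Td=0$ for all $j$, and $d^T\nabla^2h(u_0)d\le0$. Since
$g(x,u_0)=0$, the vector $\lambda/w(u_0)$ is a multiplier vector for $g$ at
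$u_0$. In particular, $\nabla g(x,u_0)^Td=0$. Assumption~\ref{ass}(b) now gives
\[
d^T\nabla^2h(u_0)d=w(u_0)\,d^T\nabla^2g(x,u_0)d>0,
\]
which is a contradiction.
\end{proof}

\begin{proposition}\label{prop:open}
The set $\mc O=\{(x,w)\mid w\in\mc E(x)\}$ is open in $X\times\mc F$. If a
section over $X$ exists, then an exact polynomial weight exists.
\end{proposition}

\begin{proof}
Let $(x_k,w_k)\to(x,w)\in\mc O$. Then $w_k>0$ on $U(x_k)$ for large $k$, which
settles the case $v(x)>0$. The case $v(x)<0$ holds because limits of KKT points
are KKT points. If $v(x)=0$, then all KKT points of $w_kg(x_k,\cdot)$ tend to
$u_0$. By Lemma~\ref{lem:mono} and \eqref{eq:vi}, there is only one of them for
large $k$. It is the global minimizer, so its value has the sign of $v(x_k)$.
Thus $w_k\in\mc E(x_k)$.

Let $\sigma$ be a section over $X$. Its graph is compact, so every continuous
map that is uniformly close to $\sigma$ is also a section. A partition of unity
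gives such a map of the form $\sum_i\alpha_i(x)w_i(u)$. Approximate the $w_i$ in
$C^2(Q)$, and the $\alpha_i$ uniformly on $X$, by polynomials.
\end{proof}

Near the feasible set, a section can be written down. For
$w=\exp(N\|u-c\|^2)$, we have
\begin{equation}\label{eq:radial}
(u-c)^T\nabla(wg)=w\,\big[(u-c)^T\nabla g+2N\|u-c\|^2g\big].
\end{equation}
If $c\in U(x)$ and the bracket is positive at $u$, then $u\notin\mc K_{wg}(x)$
by \eqref{eq:vi}.

\begin{lemma}\label{lem:birth}
There is $\delta>0$ with the following properties. On $\{-\delta\le v\le0\}$,
the minimizer $c(x)$ of $g(x,\cdot)$ is unique and continuous, and
\begin{equation}\label{eq:birth}
(u-c(x))^T\nabla g(x,u)>0\quad
\text{if } u\in U(x)\setminus\{c(x)\},\ g(x,u)\le\delta.
\end{equation}
For any continuous extension of $c$ to $X$ and all large $N$, the map
$x\mapsto\exp(N\|u-c(x)\|^2)$ is a section over $\{v\ge-\delta\}$.
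\end{lemma}

\begin{proof}
Suppose that for each $\delta=1/k$, inequality \eqref{eq:birth} fails for some
$x_k$, some minimizer $u_k$ and some $u_k'\neq u_k$. Along a subsequence,
$x_k\to x$ with $v(x)=0$, and both $u_k$ and $u_k'$ tend to the unique zero of
$g(x,\cdot)$ on $U(x)$. This contradicts Lemma~\ref{lem:mono} with $w_k=1$. So
for some $\delta$, \eqref{eq:birth} holds for every choice of minimizer. By
\eqref{eq:vi}, the minimizer is then unique, and hence continuous.

Let $-\delta\le v(x)\le0$. The bracket in \eqref{eq:radial} is positive if
$0\le g\le\delta$ and $u\ne c(x)$. On the compact set of pairs $(x,u)$ with
$g\ge\delta$, the function $\|u-c(x)\|^2g$ has a positive lower bound, so the
bracket is positive there for large $N$. Thus $c(x)$ is the only possible KKT
point in $W(x)$. It belongs to $W(x)$ only if $v(x)=0$.
\end{proof}

\subsection{Vector Fields and Necessary Conditions}\label{ssec:field}
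We now fix an infeasible $x$ and drop it from the notation. A smooth, compactly
supported vector field $\xi$ on $\re^p$ is \emph{admissible} if
\[
a_j^T\xi>0\ \text{ on } \{u\in U\mid a_j^Tu=b_j\}\ \text{ for all } j,
\qquad \xi g<0\ \text{ on }\Sigma.
\]
These conditions are preserved by pointwise convex combinations. For $t>0$, the
flow $\varphi_t$ of an admissible field maps $U$ into $\inte U$, and it maps $V$
into $\{g<0\}\cap\inte U$. An admissible field is \emph{draining} if none of its
forward orbits stays in $W$.

\begin{lemma}\label{lem:field}
(i) If (K) holds, then an admissible field exists.

(ii) Let $w\in\mc F$ be positive on $U$. Then $w\in\mc E$ if and only if some
admissible field $\xi$ satisfies
\begin{equation}\label{eq:lyap}
\xi(wg)<0\quad\text{on } W.
\end{equation}
Such a field is draining.

(iii) Every draining field satisfies \eqref{eq:lyap} for some positive
$w\in\mc F$.
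\end{lemma}

\begin{proof}
If $u\in U$ is not a KKT point of $h$, then $\nabla h(u)^T(u'-u)<0$ for some
$u'\in\inte U$. The field $z\mapsto u'-z$ points strictly inward along
$\partial U$ and decreases $h$ near $u$. Patch such fields with a partition of
unity. Taking $h=g$ on $\Sigma$ gives (i), and taking $h=wg$ on $W$ gives the
field in (ii). Conversely, \eqref{eq:lyap} gives a feasible descent direction at
every point of $W$. Since $W$ is compact, it also forces every orbit to leave
$W$.

For (iii), we use the classical integral construction of Lyapunov functions. The
sets $\{u\in U\mid g(\varphi_t(u))<0\}$ are open in $U$, increase with $t$, and
cover $U$. Hence $g\circ\varphi_T<0$ on $U$ for some $T>0$. Put
\[
\ell(u)=\int_0^Tg(\varphi_t(u))\,dt .
\]
Then $\xi\ell=g\circ\varphi_T-g<0$ on $W$. For $w=e^{N\ell}$, we get
$\xi(wg)=w\,(\xi g+Ng\,\xi\ell)$. The term $\xi g$ is negative on $\Sigma$, and
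$g\,\xi\ell$ is negative on $W\setminus\Sigma$. By compactness, \eqref{eq:lyap}
holds for large $N$.
\end{proof}

\begin{proposition}\label{prop:nec}
If $x$ is infeasible and $\mc E(x)\ne\emptyset$, then (K) and (H) hold, and
$V(x)$ is contractible.
\end{proposition}

\begin{proof}
The necessity of (K) was noted in the introduction. Take a draining field. Each
point of $W^\circ$ flows within $W^\circ$ to $\Sigma^\circ$, and the arrival
time is continuous by transversality. This is a deformation retraction, so (H)
holds. With $T$ as in the preceding proof, the identity of $V$ is homotopic to
$\varphi_T|_V$, which factors through the convex set $U$. So $V$ is
contractible.
\end{proof}

To handle the corners of $U$, we use the barrier
$\beta(u)=\prod_j(a_j^Tu-b_j)$ and the sets
$U_\eps=\{u\in U\mid\beta\ge\eps\}$. For an admissible field,
\[
\xi\log\beta=\sum_j\frac{a_j^T\xi}{a_j^Tu-b_j}\to+\infty
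\quad\text{as } u\to\partial U .
\]
So for small $\eps>0$, uniformly over any compact family of admissible fields,
\begin{equation}\label{eq:barrier}
\xi\beta>0\quad\text{on }\{u\in U\mid0<\beta\le\eps\}.
\end{equation}
Under \eqref{eq:barrier}, every forward orbit in $U$ enters $U_\eps$ and stays
there. Since $\log\beta$ is concave, $U_\eps$ is a convex body with smooth
boundary.

\begin{lemma}\label{lem:disc}
Suppose $V\subseteq\inte U$ is a smooth closed $p$-disc and $\nabla g\ne0$ on
$\Sigma$. Then $\mc E\ne\emptyset$.
\end{lemma}

\begin{proof}
By the disc theorem \cite{Palais}, some diffeomorphism with compact support in
$\inte U$ carries a small round ball onto $V$. It carries the inward radial
field of that ball, cut off outside $Q$, to a draining field. Apply
Lemma~\ref{lem:field}.
\end{proof}

\section{Existence of Exact Polynomial Weights}\label{sec:exist}

\subsection{Convex and Star-Shaped Violation Sets}
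The first result holds for every $p$ and gives weights of a simple form.

\begin{theorem}\label{thm:star}
Suppose that for every infeasible $x$, the set
\[
C(x)=\{c\in U(x)\mid (u-c)^T\nabla g(x,u)>0\ \ \forall u\in\Sigma(x)\}
\]
is nonempty. Then there are a polynomial map $q$, a scalar $\gamma>0$ and an
integer $k\ge1$ such that
\[
w(x,u)=\big(1+\gamma\|u-q(x)\|^2\big)^k
\]
is exact. In particular, if all sets $V(x)$ are convex, then an exact polynomial
weight exists if and only if (K) holds at every infeasible decision.
\end{theorem}

\begin{proof}
Every $c\in C(x)$ has $g(x,c)<0$. Indeed, $c\notin\Sigma(x)$. If $g(x,c)>0$,
then the inequality defining $C(x)$ fails at the first zero of $g$ on a segment
from $c$ to a minimizer.

The set $C(x)$ is convex and open in $U(x)$. So it contains an interior point of
$U(x)$, and this point lies in $C(x')$ for all $x'$ near $x$. If
$-\delta\le v(x)<0$, then $C(x)$ contains the minimizer by \eqref{eq:birth}. A
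partition of unity therefore gives a continuous map $c:X\to\re^p$ that equals
the minimizer on $\{-\delta/2\le v\le0\}$ and has $c(x)\in C(x)$ when $v(x)<0$.

Consider the compact set of pairs with $v(x)\le-\delta/2$ and $u\in W(x)$. The
first term of the bracket in \eqref{eq:radial} is positive where $g=0$, and the
second is positive elsewhere. So the bracket is positive for large $N$. Together
with Lemma~\ref{lem:birth}, this shows that $\exp(N\|u-c(x)\|^2)$ is a section
over $X$. It is approximated in $C^2(Q)$, uniformly in $x$, by
$(1+\frac Nk\|u-q(x)\|^2)^k$ when $k$ is large and $q$ is a polynomial map close
to $c$. The first claim follows because $\mc O$ is open.

Now let $V(x)$ be convex, assume (K), and let $c$ be an interior point of
$V(x)$. For $u\in\Sigma(x)$, we have $(u-c')^T\nabla g(x,u)\ge0$ for all
$c'\in V(x)$. Since $\nabla g(x,u)\ne0$ by (K), the inequality is strict at
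$c'=c$. Thus $c\in C(x)$.
\end{proof}

\subsection{GSIPs with at Most Three Parameters}
In general, $\mc E(x)$ is not convex, so weights for different decisions cannot
be averaged. We show that for $p\le3$ it is either empty or weakly contractible.
In the next two proofs, $x$ is fixed as in Subsection~\ref{ssec:field}.

\begin{proposition}\label{prop:nonempty}
Let $p\le3$. If $x$ is infeasible and satisfies (K) and (H), then
$\mc E(x)\ne\emptyset$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:field}, there is an admissible field $\eta$, and it suffices
to find a draining one. If $W^\circ=\emptyset$, then $\eta$ is draining. So
assume $W^\circ\ne\emptyset$. By (K), $\Sigma^\circ$ is a smooth hypersurface.
Put
\[
M=W\cap U_\eps,\qquad L=\Sigma\cap U_\eps,\qquad L'=W\cap\partial U_\eps .
\]
For small $\eps$, the field $\eta$ satisfies \eqref{eq:barrier}, and $\eps$ is a
regular value of the semialgebraic function $\beta|_{\Sigma^\circ}$. Also,
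$(M,L)$ is a deformation retract of $(W^\circ,\Sigma^\circ)$, by Hardt's
triviality theorem \cite[Theorem~9.3.2]{BCR} applied to $\beta$. By (H),
Fact~\ref{f:prod} applies to $M$.

Pull back the field $-\partial_t$ from the pinched product, and extend it
smoothly to a neighborhood of $M$. The resulting field $\zeta$ has $\zeta g<0$
on $L$ and $\zeta\beta>0$ on $L'$, and none of its forward orbits stays in $M$.
Choose a neighborhood $O\subseteq\inte U$ of $M$ so small that $\zeta g<0$ on
$O\cap\Sigma$ and $\zeta\beta>0$ on $O\cap(W\setminus M)$. Let $\chi$ be a
cutoff function that is supported in $O$ and equals $1$ on $M$. Then
\[
\xi=\chi\zeta+(1-\chi)\eta
\]
is admissible, and $\xi\beta>0$ on $W\cap\{0<\beta\le\eps\}$. A forward orbit
staying in $W$ would therefore enter $M$ and stay there. This is impossible
because $\xi=\zeta$ on $M$. Hence $\xi$ is draining.
\end{proof}

\begin{proposition}\label{prop:contract}
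Let $p\le3$. If $x$ is infeasible and $\mc E(x)\ne\emptyset$, then $\mc E(x)$ is
weakly contractible.
\end{proposition}

\begin{proof}
Let $w_\theta\in\mc E$ depend continuously on $\theta\in\Sp^k$.

\emph{Step 1: passing to vector fields.}
Condition \eqref{eq:lyap} is open, and it is convex in each of $\xi$ and $w$
separately. By Lemma~\ref{lem:field}(ii) and a partition of unity on $\Sp^k$,
there is a smooth family of admissible fields $\xi_\theta$ with
$\xi_\theta(w_\theta g)<0$ on $W$. It suffices to extend $\xi_\theta$ to a
continuous family of draining fields over $\Di^{k+1}$. Indeed,
Lemma~\ref{lem:field}(iii) and a partition of unity then give a continuous
family of positive $w'_\theta$ over $\Di^{k+1}$ with
$\xi_\theta(w'_\theta g)<0$ on $W$. For $\theta\in\Sp^k$, the segment from
$w_\theta$ to $w'_\theta$ lies in $\mc E$, so the family $w_\theta$ extends over
$\Di^{k+1}$.

\emph{Step 2: making the fields agree near the boundary.}
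Let $\eta$ be one of the fields $\xi_\theta$, and put
$\Omega=\{g>0\}\cap\inte U$. Choose $\eps$ so small that, for all $\theta$, the
field $\xi_\theta$ satisfies \eqref{eq:barrier} and $\eta(w_\theta g)<0$ on
$W\cap\{g\le\eps\}$. Let $\chi$ be a cutoff function with compact support in
$\Omega$ that equals $1$ on $U_\eps\cap\{g\ge\eps\}$. Set
\[
\xi'_\theta=\chi\xi_\theta+(1-\chi)\eta .
\]
Every field on the segment from $\xi_\theta$ to $\xi'_\theta$ is admissible,
satisfies \eqref{eq:barrier}, and strictly decreases $w_\theta g$ on
$W\cap U_\eps$. So all these fields are draining, and it suffices to extend the
family $\xi'_\theta$. If $\Omega=\emptyset$, this family is constant and we are
done.

\emph{Step 3: product coordinates.}
Each orbit of $\eta$ in $\Omega$ starts on $\partial U$ and ends at a unique
point of $\Sigma^\circ$. The flow thus identifies $\Omega$ with an open subset
of $\Sigma^\circ\times\re$ whose fibers are nonempty intervals. A smooth choice
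of one point in each interval gives a hypersurface $F$ that meets every orbit
once and transversally. Choose a smooth $\mu>0$ on $\Omega$ such that $\mu\eta$
is complete. Its flow identifies $\Omega$ with $F\times\re$, and $\mu\eta$ with
$\partial_t$.

After a shift in $t$, the support of $\chi$ lies in the interior of
$L\times[0,R]$ for some $R>0$ and some compact submanifold $L\subseteq F$ of
full dimension. Following $\eta$ backwards embeds $L$ in the topological sphere
$\partial U$. Hence Fact~\ref{f:conc} applies to $L$.

\emph{Step 4: passing to concordances.}
The field $\zeta_\theta=\mu\xi'_\theta$ equals $\partial_t$ outside the support
of $\chi$. No forward orbit stays in $L\times[0,R]$, because $\xi'_\theta$ is
draining. No backward orbit does either, since its limit set would contain a
forward orbit. So every orbit runs from $t<0$ to $t>R$.

Let $\Phi_\theta(y,t)$ be the point reached from $(y,0)$ at time $t$ under
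$\zeta_\theta$. Then $\Phi_\theta$ is a diffeomorphism of $F\times\re$, and it
is the identity for $t\le0$ and for $y\notin L$. By compactness, there is $R_1$
such that, for all $\theta$,
\[
\Phi_\theta(y,t)=(\psi_\theta(y),\,t-\tau_\theta(y))\quad\text{for } t\ge R_1,
\]
where $\psi_\theta$ and $\tau_\theta$ are smooth and $\tau_\theta=0$ outside
$L$. Take a large $R_2\ge R_1+\max_{\theta,y}|\tau_\theta(y)|$ and a smooth
function $\kappa$ with $\kappa=0$ for $t\le0$, $\kappa=1$ for $t\ge R_2$, and
$|\tau_\theta\kappa'|<1$. Define
\[
\Psi_\theta(y,t)=\Phi_\theta\big(y,\,t+\tau_\theta(y)\kappa(t)\big).
\]
This is a continuous family of concordances of $L$, with $[0,R_2]$ in place of
$[0,1]$. By Fact~\ref{f:conc}, it extends over $\Di^{k+1}$.

For $\theta\in\Di^{k+1}$, put $\xi''_\theta=\mu^{-1}(\Psi_\theta)_*\partial_t$
on $\Omega$ and $\xi''_\theta=\eta$ elsewhere. These fields agree with $\eta$
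outside $L\times[0,R_2]$, so they are admissible. Each of their orbits
eventually follows an orbit of $\eta$, so they are draining. For
$\theta\in\Sp^k$, the field $\xi''_\theta$ is a positive multiple of
$\xi'_\theta$, and the segment between them consists of draining fields. This
gives the required extension.
\end{proof}

\begin{theorem}\label{thm:main}
Let $p\le3$. Under Assumption~\ref{ass}, the following are equivalent.
\begin{enumerate}
\item[(i)] The GSIP \eqref{eq:gsip} has an exact polynomial weight.
\item[(ii)] The set $\mc E(x)$ is nonempty for every infeasible $x\in X$.
\item[(iii)] Conditions (K) and (H) hold for every infeasible $x\in X$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (i) implies (ii). Propositions~\ref{prop:nec} and~\ref{prop:nonempty}
show that (ii) and (iii) are equivalent. Assume (ii). Lemma~\ref{lem:birth}
gives a section over $\{v\ge-\delta\}$. The sets $Y=\{v\le-\delta\}$ and
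$Y_0=\{v=-\delta\}$ are compact and semialgebraic, so the pair $(Y,Y_0)$ can be
triangulated. By Propositions~\ref{prop:open} and~\ref{prop:contract}, the set
$\mc O$ is open and has weakly contractible fibers over $Y$. Fact~\ref{f:sel}
extends the section from $Y_0$ to $Y$. This gives a section over $X$, and (i)
follows from Proposition~\ref{prop:open}.
\end{proof}

\subsection{GSIPs with at Most Two Parameters}
For intervals and polygons, the topological condition can be dropped.

\begin{theorem}\label{thm:plane}
Let $p\le2$. Suppose Assumption~\ref{ass} holds, $X$ is connected, and
\eqref{eq:gsip} is feasible. Then an exact polynomial weight exists if and only
if (K) holds for every infeasible $x\in X$.
\end{theorem}

\begin{proof}
Only sufficiency needs proof. We first show that the homotopy type of $V(x)$ is
locally constant on $\{v<0\}$. Take an admissible field at an infeasible $x_0$.
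By compactness, it is admissible at all nearby $x$. Its flow map $\varphi_1$
sends the compact set $V(x_0)$ into the open set
$\{u\mid Au>b(x_0),\ g(x_0,u)<0\}$. Hence, for $x$ near $x_0$,
\[
\varphi_1(V(x_0))\subseteq V(x),\qquad \varphi_1(V(x))\subseteq V(x_0).
\]
Both composite maps equal $\varphi_2$, which is homotopic to the identity
through the flow. So $V(x)\simeq V(x_0)$.

Each component of $\{v<0\}$ is a proper open subset of the connected set $X$. It
therefore has a boundary point, and $v=0$ at that point. So the component
contains a decision with $-\delta\le v(x)<0$, where $V(x)$ is contractible by
Lemma~\ref{lem:birth} and Proposition~\ref{prop:nec}. Thus $V(x)$ is
contractible for every infeasible $x$.

Fix such an $x$. The flow also shows that $V^\circ\simeq V$. Since
$\Sigma^\circ$ is a regular level set in $\inte U$, excision gives
\[
H_*(W^\circ,\Sigma^\circ)\cong H_*(\inte U,V^\circ)=0 .
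\]
So each component of $W^\circ$ contains exactly one component of $\Sigma^\circ$,
and the inclusion induces an isomorphism in homology. The component of
$\Sigma^\circ$ is a point, a line or a circle. The component of $W^\circ$ is a
manifold of dimension at most two with nonempty boundary, so it has the homotopy
type of a graph. This graph has first Betti number at most one, and hence the
inclusion is a homotopy equivalence. Thus (H) holds, and Theorem~\ref{thm:main}
applies.
\end{proof}

Condition (K) holds at every infeasible decision if and only if
\[
\inf\{g(x,u')\mid x\in X,\ u\in\mc K_g(x),\ g(x,u)=0,\ u'\in U(x)\}\ge0 .
\]
With the decomposition of $\mc K_g(x)$ in \cite[Theorem~3.4]{HNZ}, the criterion
of Theorem~\ref{thm:plane} amounts to finitely many polynomial optimization
problems.

\section{GSIPs with Four or More Parameters}\label{sec:high}

We next show that the dimension bound in Theorem~\ref{thm:main} is sharp.

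\begin{theorem}\label{thm:four}
Let $p\ge4$ and $n=\max\{2,2p-8\}$. There is a feasible program \eqref{eq:gsip}
satisfying Assumption~\ref{ass}, with $X$ a ball in $\re^n$ and $U=[-1,1]^p$,
such that $\mc E(x)\ne\emptyset$ for all $x\in X$ but no weight is exact.
\end{theorem}

\begin{proof}
Let $X=\{\|x\|\le3\}$ and $Q=\{\|u\|\le p+2\}$. By Fact~\ref{f:gr}, there is a
nonzero class in $\pi_n(\Gr_p)$. Represent it by a smooth family of discs in
$\inte U$, indexed by $\|x\|\le1$, that equals a fixed ball $\{\|u\|\le r\}$ for
$\|x\|$ near $1$. Choose a smooth $\tilde g$ on $X\times Q$ as follows. For
$\|x\|\le1$, zero is a regular value of $\tilde g(x,\cdot)$, and
$\{\tilde g(x,\cdot)\le0\}$ is the given disc. For $\|x\|\ge1$,
\[
\tilde g(x,u)=\|u\|^2-\rho(\|x\|),
\]
where $\rho$ increases from $r^2$ to $p+1$ on $[1,2]$, and $\rho(3)=-1$. Let $g$
be a polynomial that is sufficiently close to $\tilde g$ in $C^2$.

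Then $v(x)<0$ for $\|x\|\le2$, and $v(x)>0$ for $\|x\|=3$. For $\|x\|\ge1$, the
function $g$ is strongly convex in $u$. So Assumption~\ref{ass} holds, and
$1\in\mc E(x)$ for $\|x\|\geq1$. For $\|x\|\le1$, Lemma~\ref{lem:disc} gives
$\mc E(x)\ne\emptyset$.

Let $\mc S\subseteq\Gr_p$ consist of the discs bounded by radial graphs of
positive smooth functions on $\Sp^{p-1}$. This subspace is contractible. The
sets
\[
B_x=\{u\in Q\mid g(x,u)\le0\},\qquad\|x\|\le2,
\]
form a smooth family of discs, and $B_x\in\mc S$ for $\|x\|=2$. Interpolating
linearly between $g$ and $\tilde g$ shows that this family represents the chosen
nonzero class in $\pi_n(\Gr_p,\mc S)\cong\pi_n(\Gr_p)$.

Suppose an exact weight exists. Lemma~\ref{lem:field}(ii) and a partition of
unity give a smooth family of draining fields $\xi_x$ for $\|x\|\le2$. For
$\|x\|$ near $2$, the set $W(x)$ is empty, so we may take $\xi_x(u)=-u$ on $Q$
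there. Replace $\xi_x$ by $\chi\xi_x-(1-\chi)u$, where the cutoff function
$\chi$ equals $1$ on $U$ and is supported in a thin neighborhood of $U$. If the
neighborhood is thin enough, the new field strictly decreases $\|u\|_\infty$ on
$Q\setminus\inte U$, and $\xi_xg<0$ on $\partial B_x$. For the second claim,
note that $\partial B_x$ leaves $U$ only when $\|x\|\ge1$. In that case the
field $-u$ also decreases $g$ on $\partial B_x$.

It follows that the orbit of $\xi_x$ from any $y\in\partial Q$ crosses
$\partial B_x$ exactly once, at a time $T_x(y)$ that is smooth in $(x,y)$. Let
$\varphi^x$ be the flow. The maps
\[
y\mapsto\varphi^x_{sT_x(y)}(y),\qquad0\le s\le1,
\]
form an isotopy of embedded spheres from $\partial Q$ to $\partial B_x$. By
isotopy extension, these spheres bound discs. We obtain a homotopy from the
constant family $Q$ to the family $B_x$. It stays in $\mc S$ for $\|x\|=2$,
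where the field is radial. So the class is zero, which is a contradiction.
\end{proof}

By Proposition~\ref{prop:open}, this program has an exact polynomial weight on a
neighborhood of each decision. The proof also shows that every relaxation
\eqref{eq:rel} accepts some $x$ with $\|x\|\le2$. So for $f(x)=\|x\|^2$, no
weight gives the correct optimal value.

\begin{theorem}\label{thm:six}
Let $p\ge6$. No algorithm decides whether a program \eqref{eq:gsip} with
rational data that satisfies Assumption~\ref{ass} has an exact polynomial
weight. When such a weight exists, its least degree is not bounded by any
computable function of the input size.
\end{theorem}

\begin{proof}
Let $G$ be as in Fact~\ref{f:nov}, with zero set $Z$. By quantifier elimination,
compute an integer $R$ with $Z\subseteq(-R,R)^p$. Choose the sign of $G$ so that
it is positive outside this cube. Set
\[
X=\{0,1\},\qquad U=[-R,R]^p,\qquad g(x,u)=(1-x)G(u)+x .
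\]
Then $v(0)<0<v(1)$, so Assumption~\ref{ass} holds.

If an exact weight exists, then there is a field satisfying \eqref{eq:lyap} at
$x=0$. For small $\eps$, its flow gives a diffeomorphism from $\partial U_\eps$
onto $Z$, so $Z$ is diffeomorphic to $\Sp^{p-1}$. Conversely, if $Z$ is
diffeomorphic to $\Sp^{p-1}$, then $V(0)$ is a smooth disc by the smooth
Schoenflies theorem \cite[Section~9]{Milnor}. Lemma~\ref{lem:disc} and
Proposition~\ref{prop:open} then give an exact polynomial weight. The first
claim follows from Fact~\ref{f:nov}.

The existence of an exact weight of at most a given degree is a first order
sentence over $\re$, so it is decidable. A computable degree bound would
therefore contradict the first claim.
\end{proof}

\section{Examples}\label{sec:ex}

The first example has an explicit exact weight, although no weight makes its
robust constraint convex in $u$.

\begin{example}
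Let $X=[-1,1]\times[-1,\frac12]$ and $U=[-1,1]\times[0,1]$. Consider
\[
\left\{\begin{array}{cl}
\min\limits_{x\in X} & -x_2\\
\st & g=3z-2z^2-x_2\ge0\quad\forall u\in U,
\end{array}\right.
\]
where $z=\frac18(u_1-x_1)^2+\frac12(u_2-u_1^2)^2\in[0,1]$. The only KKT point of
$z$ on $U$ is $(x_1,x_1^2)$, and $z=0$ there. Thus $v(x)=-x_2$, and the optimal
value is $0$. At $x=(1,\frac12)$, the points with $z=\frac34$ are KKT points of
$g$ with $g=\frac58$. So the unweighted relaxation has the optimal value
$-\frac12$.

Take $w=(1+3z)^3$. The derivative of $wg$ with respect to $z$ is
\[
(1+3z)^2\big[\,9g+(1+3z)(3-4z)\,\big].
\]
It is positive wherever $g\ge0$. This is clear for $z<\frac34$. For
$z\ge\frac34$, we have $g\ge\frac12$ and $(1+3z)(3-4z)\ge-4$. So the only
possible KKT point of $wg$ in $W(x)$ is $(x_1,x_1^2)$, where $g=v(x)$. Hence $w$
is exact. On the other hand, at $x=(0,\frac12)$ the set $V(x)$ contains
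$(\pm1,1)$ but not $(0,1)$, so it is not convex.
\end{example}

The second example shows that Theorem~\ref{thm:plane} fails for $p=3$.

\begin{example}\label{ex:knot}
Let $X=[-1,2]$ and $U=[-1,1]^3$. Join the centers of the faces $u_1=\pm1$ by a
smooth arc through $\inte U$ that is tied in a trefoil knot. Take a thin tube
around it, with coordinates $(t,y)\in[-1,1]\times\Di^2$, such that $t=u_1$ and
$y$ is a constant multiple of $(u_2,u_3)$ near both ends. Let $\tilde G$ be a
smooth function that equals $t^2+4\|y\|^2$ on the tube and exceeds $3$ on the
rest of $U$. On the two end discs, $\tilde G$ decreases in the inward direction.
So its only KKT point with value at most $3$ is the nondegenerate interior
minimizer $(t,y)=0$.

Let $G$ be a polynomial close to $\tilde G$ in $C^2$, and put $g(x,u)=G(u)-x$.
The only KKT point of $G$ with value at most $2$ is its minimizer, which is
nondegenerate and has value near $0$. So the program is feasible,
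Assumption~\ref{ass} holds, and (K) holds at every infeasible decision. At
$x=2$, the level set of $\tilde G$ is transverse to the faces that it meets, so
its isotopy type survives the approximation. Thus $\Sigma^\circ(2)$ is an open
annulus, while the fundamental group of $W^\circ(2)$ is the nonabelian trefoil
group. Condition (H) fails, and no weight is exact.
\end{example}

\section{Conclusions}\label{sec:con}

We studied when the KKT relaxation of a polynomial GSIP with polytopes as
parameter sets can be made exact by rescaling the robust constraint. Under
Assumption~\ref{ass}, conditions (K) and (H) settle the question for $p\le3$,
and (K) alone settles it for feasible programs with $p\le2$ and connected $X$.
From $p=4$ on, weights that work locally need not combine into one weight. From
$p=6$ on, the question is undecidable.

The existence theorems give no degree bound, and we make no claim about running
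time. When an exact polynomial weight exists and the data are rational, one can
be found by quantifier elimination over increasing degrees. Degree bounds and
practical constructions for $p\le3$ remain open, as does decidability for
$p=4,5$.

\end{document}
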